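# $\alpha$-Well-posedness under Nash equilibrium constraints: a mean value proof of the Lignola–Morgan equivalence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a parametric game with convex, uniformly bounded strategy sets, in which each cost is convex in the player's own strategy and has a uniformly continuous derivative with respect to it. A theorem of Lignola and Morgan states that an optimization problem constrained by the Nash equilibria of such a game is $\alpha$-well-posed exactly when the associated problem with variational inequality constraints is. We prove it by showing, with one application of the mean value theorem, that the two problems have the same approximating sequences. Neither Ekeland's principle nor Hilbert structure is needed. Under the same assumptions, well-posedness turns out not to depend on $\alpha$.

**Keywords** Nash equilibrium · variational inequality · $\alpha$-well-posedness · equilibrium constraints

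**Mathematics Subject Classification** 49K40 · 49J40 · 91A10

## 1 Introduction

Optimization problems constrained by a game are often treated by replacing the game with its variational inequality. It is therefore useful to know that this replacement preserves well-posedness.

Let $(X,\tau)$ be a topological space and let $E_1,E_2$ be real normed spaces. For $x\in X$, player $i\in\{1,2\}$ chooses $u_i$ in a set $Q_i(x)\subseteq E_i$ and pays $J_i(x,\mathbf u)$, where $\mathbf u=(u_1,u_2)$. Let $T(x)$ be the set of Nash equilibria of this game and $S(x)$ the solution set of the associated variational inequality. Given $f:X\times E_1\times E_2\to\mathbb R\cup\{+\infty\}$, we compare the problems

$$\text{(OPNEC)}\quad \min_{x\in X}\ \min_{\mathbf u\in T(x)} f(x,\mathbf u),\qquad\qquad \text{(OPVIC)}\quad \min_{x\in X}\ \min_{\mathbf u\in S(x)} f(x,\mathbf u).$$

The notion of $\alpha$-well-posedness, based on the gap function of Fukushima [4], was introduced in [6] for games and variational inequalities, in [2] for (OPVIC), and in [7] for (OPNEC). The main result of Lignola and Morgan [7, Theorem 4.1] states that (OPNEC) is $\alpha$-well-posed if and only if (OPVIC) is. It assumes Hilbert spaces, bounded strategy sets, and costs that are convex in the player's own strategy with uniformly continuous derivatives. For games played on real intervals, a related equivalence was obtained by Pensavalle and Pieri [9] through an auxiliary minimum problem.

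The proof in [7], the only one we know, applies Ekeland's variational principle to an auxiliary function. This replaces an approximate equilibrium $\mathbf u_n$ by a nearby point $\mathbf w_n$, which is then shown to solve the variational inequality approximately. One also needs $(x_n,\mathbf w_n)$ to be minimizing for $f$. That step is not addressed in [7], and it does not follow from $\|\mathbf u_n-\mathbf w_n\|\to0$ alone, since $f$ is not assumed continuous.

We show that $\mathbf u_n$ itself solves the variational inequality approximately. No second sequence is needed, and $f$ plays no part in the argument.

The device is to test approximate optimality with a short step towards an arbitrary feasible point. It is classical in the analysis of the Frank–Wolfe method [3]. The closest estimate we know is that of Lacoste-Julien and Jaggi [5, Theorem 2], who bound the Frank–Wolfe gap of one function with Lipschitz gradient in terms of its optimality gap. A related comparison for smooth zero-sum games is given in [1, Theorem 5.1]. Our contribution is to observe that this device, used with a modulus of continuity, gives the whole equivalence theorem.

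Section 2 contains the definitions and assumptions. Section 3 compares the approximating sequences and treats games without an upper level. Section 4 proves the main theorem and derives sufficient conditions for well-posedness. No result of the cited papers is used in the proofs.

## 2 Preliminaries and definitions

Put $E=E_1\times E_2$, with $\|\mathbf u\|^2=\|u_1\|^2+\|u_2\|^2$, and $Q(x)=Q_1(x)\times Q_2(x)$. We write $(v_i,u_{-i})$ for the point obtained from $\mathbf u$ by replacing $u_i$ with $v_i$. Throughout, $J_i(x,\cdot)$ is finite on $Q(x)$ and Gâteaux differentiable there with respect to $u_i$, with derivative $A_i(x,\mathbf u)\in E_i^*$. We set

$$\langle A(x,\mathbf u),\mathbf v\rangle=\langle A_1(x,\mathbf u),v_1\rangle+\langle A_2(x,\mathbf u),v_2\rangle .$$

The solution sets of the Nash equilibrium problem (NEP)$(x)$ and of the variational inequality (VI)$(x)$ are

$$T(x)=\{\mathbf u\in Q(x):\ J_i(x,\mathbf u)\le J_i(x,v_i,u_{-i})\ \ \forall v_i\in Q_i(x),\ i=1,2\},$$

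$$S(x)=\{\mathbf u\in Q(x):\ \langle A(x,\mathbf u),\mathbf u-\mathbf v\rangle\le0\ \ \forall\mathbf v\in Q(x)\}.$$

We shall use the following assumptions.

**(A1)** The sets $Q_i(x)$ are convex, with diameters at most a constant $D>0$.

**(A2)** The nondecreasing function
$$\omega(r)=\sup\{\|A_i(x,\mathbf u)-A_i(x,\mathbf v)\|:\ i=1,2,\ x\in X,\ \mathbf u,\mathbf v\in Q(x),\ \|\mathbf u-\mathbf v\|\le r\}$$
tends to $0$ as $r\to0$.

**(A3)** For $x\in X$, $\mathbf u\in Q(x)$ and $i=1,2$, the function $J_i(x,\cdot,u_{-i})$ is convex on $Q_i(x)$.

These follow from the hypotheses of [7, Theorem 4.1], which are listed in [7, Proposition 4.1]. There $Q(X)$ is bounded, each $A_i$ is uniformly continuous on $X\times Q(X)$, and (A3) is assumed. Convexity of $Q_i(x)$ is implicit in that last requirement.

**Definition 2.1** [2, 6, 7] *Let $\alpha\ge0$. A sequence $(x_n,\mathbf u_n)_n$, with $\mathbf u_n=(u_1^n,u_2^n)\in Q(x_n)$, satisfies $(N_\alpha)$ if there are positive numbers $t_n$ decreasing to $0$ such that, for all $n$,*

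$$J_i(x_n,\mathbf u_n)-J_i(x_n,v_i,u_{-i}^n)\le t_n+\frac\alpha2\|u_i^n-v_i\|^2\qquad\forall v_i\in Q_i(x_n),\ i=1,2. \tag{$N_\alpha$}$$

*It satisfies $(V_\alpha)$ if there are positive numbers $t_n$ decreasing to $0$ such that, for all $n$,*

$$\langle A(x_n,\mathbf u_n),\mathbf u_n-\mathbf v\rangle\le t_n+\frac\alpha2\|\mathbf u_n-\mathbf v\|^2\qquad\forall\mathbf v\in Q(x_n). \tag{$V_\alpha$}$$

Clearly $(V_0)$ implies $(V_\alpha)$. Moreover, the constant sequence $(x,\mathbf u)$ satisfies $(N_0)$ exactly when $\mathbf u\in T(x)$, and $(V_0)$ exactly when $\mathbf u\in S(x)$.

**Definition 2.2** [2, 7] *The family* (NEP)$(x)$, $x\in X$, *is parametrically $\alpha$-well-posed if, for every $x\in X$:*

(i) *$T(x)$ is a singleton;*

(ii) *whenever $x_n\to x$ and $(x_n,\mathbf u_n)_n$ satisfies $(N_\alpha)$, the sequence $(\mathbf u_n)_n$ converges strongly to a point of $T(x)$.*

*In the generalized sense, one asks only that $T(x)$ be nonempty and that a subsequence converge strongly to a point of $T(x)$. The definitions for the family* (VI)$(x)$ *use $S(x)$ and $(V_\alpha)$ instead.*

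When $X$ is a single point, this is the $\alpha$-well-posedness of one game or one variational inequality [6].

## 3 $\alpha$-Well-posedness for games

All the work is contained in the next proposition. Part (b) is the usual convexity argument, used also in [7].

**Proposition 3.1** *Let $\alpha\ge0$.*

(a) *Under* (A1) *and* (A2), *$(N_\alpha)$ implies $(V_0)$.*

(b) *Under* (A3), *$(V_\alpha)$ implies $(N_\alpha)$.*

*Proof* In both parts we fix $n$ and drop it, together with $x_n$, from the notation.

(a) Let $\mathbf z\in Q$ and $0<s\le1$. By (A1), the point $v_i=u_i+s(z_i-u_i)$ belongs to $Q_i$, and $\|u_i-v_i\|\le sD$. The mean value theorem and $(N_\alpha)$ give a point $\boldsymbol\xi$ on the segment from $\mathbf u$ to $(v_i,u_{-i})$ such that

$$s\,\langle A_i(\boldsymbol\xi),u_i-z_i\rangle=J_i(\mathbf u)-J_i(v_i,u_{-i})\le t+\frac\alpha2s^2D^2 .$$

Since $\|\boldsymbol\xi-\mathbf u\|\le sD$, we have $\|A_i(\boldsymbol\xi)-A_i(\mathbf u)\|\le\omega(sD)$. Dividing by $s$ and summing over $i$, we obtain

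$$\langle A(\mathbf u),\mathbf u-\mathbf z\rangle\le\frac{2t}{s}+\alpha sD^2+2D\,\omega(sD)\qquad\forall\mathbf z\in Q. \tag{1}$$

Now take $s=s_n=c\sqrt{t_n}$, with $c>0$ so small that $s_1\le1$ and $\omega(s_1D)<\infty$. By (A2), the right-hand side of (1) decreases to $0$ as $n\to\infty$. This is $(V_0)$.

(b) Let $v_i\in Q_i$. By convexity and by $(V_\alpha)$ with $\mathbf v=(v_i,u_{-i})$,

$$J_i(\mathbf u)-J_i(v_i,u_{-i})\le\langle A_i(\mathbf u),u_i-v_i\rangle\le t+\frac\alpha2\|u_i-v_i\|^2 .\qquad\square$$

**Corollary 3.1** *Under* (A1)–(A3), *the conditions $(N_\alpha)$ and $(V_\beta)$ are equivalent for all $\alpha,\beta\ge0$, and $T(x)=S(x)$ for every $x\in X$.*

*Proof* For all $\alpha,\beta\ge 0$ we have $(V_\alpha)\Rightarrow(N_\alpha)\Rightarrow(V_0)\Rightarrow(V_\beta)$, so all these conditions coincide. Applying $(N_0)\Leftrightarrow(V_0)$ to constant sequences gives $T(x)=S(x)$. $\square$

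The next statement contains Proposition 4.1 and Theorem 3.4 of [7]. Recall that $J_i$ is *pseudoconvex* in $u_i$ if $\langle A_i(x,\mathbf u),u_i-v_i\rangle\le0$ implies $J_i(x,\mathbf u)\le J_i(x,v_i,u_{-i})$, for $\mathbf u\in Q(x)$ and $v_i\in Q_i(x)$.

**Theorem 3.1** *Assume* (A1) *and* (A2), *and let $\alpha,\beta\ge0$.*

(a) *Under* (A3), *the family* (NEP) *is parametrically $\alpha$-well-posed if and only if the family* (VI) *is parametrically $\beta$-well-posed.*

(b) *The "if" part remains true when each $J_i$ is only pseudoconvex in $u_i$.*

*Both statements also hold in the generalized sense.*

*Proof* (a) By Corollary 3.1, the two instances of Definition 2.2 are identical.

(b) Proposition 3.1(a), applied to constant sequences, gives $T(x)\subseteq S(x)$. Testing the variational inequality with $(v_i,u_{-i})$ and using pseudoconvexity gives $S(x)\subseteq T(x)$. Finally, $(N_\alpha)\Rightarrow(V_0)\Rightarrow(V_\beta)$, so every sequence satisfying $(N_\alpha)$ has the required convergence. $\square$

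## 4 $\alpha$-Well-posedness for problems with equilibrium constraints

Let $m=\inf\{f(x,\mathbf u):x\in X,\ \mathbf u\in T(x)\}$. A solution of (OPNEC) is a pair $(x,\mathbf u)$ with $\mathbf u\in T(x)$ and $f(x,\mathbf u)=m$.

**Definition 4.1** [2, 7] *A sequence $(x_n,\mathbf u_n)_n$ is $\alpha$-approximating for* (OPNEC) *if it satisfies $(N_\alpha)$ and $\limsup_n f(x_n,\mathbf u_n)\le m$.*

*The problem is $\alpha$-well-posed if it has exactly one solution and all $\alpha$-approximating sequences converge to it. It is $\alpha$-well-posed in the generalized sense if it has a solution and every $\alpha$-approximating sequence has a subsequence converging to a solution. Unless otherwise stated, $E$ carries the strong topology.*

*The definitions for* (OPVIC) *are obtained by replacing $T$ with $S$ and $(N_\alpha)$ with $(V_\alpha)$.*

We can now prove the main theorem. The case $\beta=\alpha$ contains [7, Theorem 4.1].

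**Theorem 4.1** *Assume* (A1)–(A3), *let $f$ be arbitrary, and let $\alpha,\beta\ge0$. Then* (OPNEC) *is $\alpha$-well-posed (respectively, $\alpha$-well-posed in the generalized sense) if and only if* (OPVIC) *is $\beta$-well-posed (respectively, $\beta$-well-posed in the generalized sense).*

*Proof* By Corollary 3.1, $T=S$, so the two problems have the same value and the same solutions. By the same corollary, $(N_\alpha)$ is equivalent to $(V_\beta)$, so they have the same approximating sequences. $\square$

The sufficient conditions in [7, Theorems 4.3 and 4.4] are deduced there from the equivalence theorem and from results of [2]. They also follow directly from Corollary 3.1.

**Theorem 4.2** *Let $\sigma$ be the strong or the weak topology of $E$. Assume* (A1)–(A3), *$m<+\infty$, and the following:*

(i) *$f$ is sequentially $(\tau\times\sigma)$-lower semicontinuous, and every sequence on which $f$ is bounded above has a $(\tau\times\sigma)$-convergent subsequence;*

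(ii) *the graph of $Q$ is sequentially $(\tau\times\sigma)$-closed, and whenever $x_n\to x$ and $\mathbf z\in Q(x)$, there are $\mathbf z_n\in Q(x_n)$ converging strongly to $\mathbf z$;*

(iii) *$A$ is sequentially continuous on the graph of $Q$, for $\tau$ and the norm topologies;*

(iv) *if $\sigma$ is the weak topology, then $\langle A(x,\mathbf u)-A(x,\mathbf v),\mathbf u-\mathbf v\rangle\ge0$ for all $x\in X$ and $\mathbf u,\mathbf v\in Q(x)$.*

*Then, for every $\alpha\ge0$,* (OPNEC) *is $\alpha$-well-posed in the generalized sense with respect to $\tau\times\sigma$. If its solution is unique, it is $\alpha$-well-posed with respect to $\tau\times\sigma$.*

*Proof* Let $(x_n,\mathbf u_n)_n$ be $\alpha$-approximating. Such sequences exist, since any minimizing sequence of feasible points is one. By (i) and (ii), a subsequence, which we do not relabel, converges to a pair $(x,\mathbf u)$ with $\mathbf u\in Q(x)$ and $f(x,\mathbf u)\le m$. We show that $\mathbf u\in S(x)=T(x)$, so that $(x,\mathbf u)$ is a solution.

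Given $\mathbf z\in Q(x)$, choose $\mathbf z_n$ as in (ii). By Corollary 3.1,

$$\limsup_n\,\langle A(x_n,\mathbf u_n),\mathbf u_n-\mathbf z_n\rangle\le0. \tag{2}$$

If $\sigma$ is the strong topology, (iii) gives $\langle A(x,\mathbf u),\mathbf u-\mathbf z\rangle\le0$, as required.

If $\sigma$ is the weak topology, we use Minty's argument [8]. By (iv), we may replace $A(x_n,\mathbf u_n)$ with $A(x_n,\mathbf z_n)$ in (2). The latter converges in norm, while $\mathbf u_n-\mathbf z_n$ is bounded and weakly convergent. Hence $\langle A(x,\mathbf z),\mathbf u-\mathbf z\rangle\le0$ for all $\mathbf z\in Q(x)$. Replacing $\mathbf z$ with $\mathbf u+s(\mathbf z-\mathbf u)$, dividing by $s$ and letting $s\downarrow0$, we again get $\langle A(x,\mathbf u),\mathbf u-\mathbf z\rangle\le0$.

If the solution is unique, every subsequence of an $\alpha$-approximating sequence has a further subsequence converging to it. Hence the whole sequence converges to it. $\square$

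**Remark 4.1** Condition (iii) follows from the uniform continuity assumed in [7]. The weak case of Theorem 4.2 thus gives [7, Theorem 4.4]. The strong case gives [7, Theorem 4.3], without strong monotonicity and without any restriction on $\alpha$.

In both cases we read the existence of a solution, assumed in [7], as including $m<+\infty$. This cannot be omitted. For $X=\mathbb R$, $Q(x)=\{0\}$ and $f\equiv+\infty$, the sequence $(n,0)_n$ is $\alpha$-approximating and has no convergent subsequence.

## 5 Conclusions

Under (A1)–(A3), the equivalence between (OPNEC) and (OPVIC) reduces to the estimate (1) and the gradient inequality for convex functions. The two problems have the same solutions and the same approximating sequences, whatever the values of $\alpha$ and the objective $f$. Since the proof treats one player at a time, it applies to $N$ players after multiplying the right-hand side of (1) by $N/2$.
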